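# Problem-Optimal Online Learning for Changing Environments using a Detection Modulus

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta algorithm converts an online learner into one with low regret on every time interval. The coin-betting meta algorithm of Jun, Orabona, Wright and Willett adds $O(\sqrt{n\log T})$ to the regret on an interval of length $n$, whatever the learning problem. This paper determines the right additive term for each problem separately. The term is $\Lambda(n,\log(eT/n))$, where the *detection modulus* $\Lambda$ measures how much an outdated decision can lose before a change becomes statistically visible. We attain it with a meta algorithm that keeps $O(\log T)$ black-box runs and does not know $T$. We prove a matching lower bound for every bounded convex problem with a compact decision set and a sufficiently rich comparator set. For problems with finitely many loss functions, we also find the exact leading constant on intervals of length between $\log T$ and $T^{o(1)}$. The new bound is never of larger order than the coin-betting bound, and on these problems it is polynomially smaller whenever the black box has regret $n^\alpha$ with $\alpha<1/2$.

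## 1 Introduction

A learner that has settled on a good decision must still notice when that decision stops being good. A demand forecaster, for instance, should react soon after the market shifts, but it loses accuracy if it reacts to every unusual week. The cost of this conflict depends on the loss functions, and our aim is to compute it.

A *problem* consists of a decision set $\mathcal D$, a family $\mathcal L$ of losses, and a comparator set $\mathcal W\subseteq\mathcal D$. In round $t$ a deterministic learner picks $x_t\in\mathcal D$, observes $f_t\in\mathcal L$, and pays $f_t(x_t)$. Its *strongly-adaptive regret* (SA-Regret) [7] on $I=[I_1..I_2]$ is
$$R_I:=\sum_{t\in I}f_t(x_t)-\inf_{w\in\mathcal W}\sum_{t\in I}f_t(w).$$
The static regret is $R_{[1..T]}$, and $V(T)$ denotes its minimax value. Throughout, $n=|I|$.

Hazan and Seshadhri [14] introduced meta algorithms for interval regret, and Daniely et al. [7] made the guarantee scale with $n$. Jun et al. [16, Theorem 6] sharpened it with their algorithm CBCE. For convex losses with values in $[0,1]$ and a black box with regret $An^\alpha$, they prove
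$$R_I\le \frac{4}{2^\alpha-1}An^\alpha+8\sqrt{n(7\ln I_2+5)}.\tag{1}$$
Later work treats particular problems. For Lipschitz convex losses and known $T$, Aggarwal [2] reduces the logarithm to $\log(eT/n)$ and proves a related lower bound for noisy gradients. For exp-concave and strongly convex losses the added term can be polylogarithmic [14, 22], and for the mix loss the optimal guarantees are known exactly [1]. There are also data-dependent bounds [6, 20, 21], a direction we do not pursue. These results do not say what the added term should be for a general problem.

| Algorithm | Scope | Added term | Runs per round |
|---|---|---|---|
| FLH [14] | exp-concave losses | $\log I_2$ | $t$ |
| SAOL [7] | any black box | $\sqrt n\log I_2$ | $\log t$ |
| CBCE [16] | any black box | $\sqrt{n\log I_2}$ | $\log t$ |
| Aggarwal [2] | Lipschitz losses, known $T$ | $\sqrt{n\log(eT/n)}$ | $\log T$ |
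| MBCE (this paper) | any black box, Assumptions 1–2 | $\Lambda(n,\log(eI_2/n))$ | $\log t$ |

*Table 1: Regret added to the order of the static regret. The last row is optimal for each problem (Corollary 9).*

**Assumption 1.** The set $\mathcal D$ is compact and convex. Every $f\in\mathcal L$ is convex and continuous, with values in $[0,1]$.

All distributions below are finitely supported on $\mathcal L$. Write
$$L_P(x):=\mathbb E_{f\sim P}f(x),\qquad \Delta_P(x):=L_P(x)-\min_{\mathcal D}L_P.$$

**Assumption 2.** For every $P$, $\inf_{\mathcal W}L_P=\min_{\mathcal D}L_P$.

Assumption 2 holds when $\mathcal W=\mathcal D$, and in learning with expert advice (LEA). Section 7 relaxes it for supervised learning.

For real $n,k>0$, define the **detection modulus**
$$\Lambda(n,k):=\sup\big\{\,l\,\Delta_Q(x)\;:\;0<l\le n,\ \ \Delta_P(x)=0,\ \ l\,\mathrm{KL}(Q\|P)\le k\,\big\},\tag{2}$$
where the supremum is over real $l$, distributions $P,Q$ and decisions $x$. It is the largest excess loss that a decision optimal for $P$ can accumulate under $Q$, within $n$ rounds, before $k$ nats of evidence for the change have arrived. We prove three results under Assumptions 1 and 2.

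**Upper bound (Theorem 6).** Our meta algorithm, *Modulus Betting for Changing Environments* (MBCE), satisfies
$$R_I\le C_\alpha(A+1)n^\alpha+24\,\Lambda\big(n,\ln(eI_2/n)\big).$$
We always have $\Lambda(n,k)\le\sqrt{2nk}$. We also have $\Lambda(n,k)=O((A+1)n^\alpha k^{1-\alpha})$, so the $\sqrt n$ in (1) disappears when $\alpha<1/2$.

**Lower bound (Theorem 8).** On *every* problem, a learner with static regret $O(T^\alpha)$ must pay a constant fraction of this term, less $O(n^\alpha)$. When the black box is rate-optimal, the optimal SA-Regret is therefore
$$\Theta\big(V(n)+\Lambda(n,\ln(eT/n))\big)\qquad\text{for all }n\le T.$$

**Exact constant (Theorem 10).** Let $\mathcal L$ be finite, $1/2<\beta<1$ and $\ln T\le n\le T^{o(1)}$. Among learners with static regret at most $T^\beta$, the optimal SA-Regret at length $n$ is
$$(1+o(1))\,\Lambda\big(n,(1-\beta)\ln T\big).$$

Unlike CBCE, the optimal version of MBCE must know $\mathcal L$, and in general it solves a convex feasibility problem in each round. A weighted average suffices for the worst-case rate and for uniformly convex losses.

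## 2 Meta Algorithms and Chains of Restarts

Let $\mathcal B$ be a black box whose regret after any number $n$ of rounds is at most $An^\alpha$, where $0<\alpha<1$.

**Data Streaming Intervals.** We use the restart schedule of [13, 14], in the form given in [16]. Let $\nu(s)$ be the largest power of two dividing $s$. For each $s\ge1$, a fresh copy of $\mathcal B$ runs on $J(s):=[s..s+\nu(s)-1]$. Intervals of equal length are disjoint, so at most $1+\log_2t$ runs are active at time $t$. Each $J(s)$ lies inside one *epoch* $[N..2N-1]$, where $N$ is a power of two.

The *chain* from $s$ is the sequence $s_0=s$, $s_{j+1}=s_j+\nu(s_j)$. The intervals $J(s_j)$ partition $[s..\infty)$. For $t\in J(s_j)$, let $y^s_t$ be the decision of the run on $J(s_j)$. Note that $y_t^{s_j}=y_t^s$ for $t\ge s_j$.

**Lemma 1.** For every interval $I$ and every $w\in\mathcal W$,
$$\sum_{t\in I}\big(f_t(y_t^{I_1})-f_t(w)\big)\le\frac4{2^\alpha-1}An^\alpha .$$

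*Proof.* Since $s_j/\nu(s_j)$ is odd, $\nu(s_{j+1})\ge2\nu(s_j)$. So all nonempty pieces $J(s_j)\cap I$ except the last have lengths that are distinct powers of two, each at most $n$. Summing the black-box bounds gives at most $An^\alpha(1+(1-2^{-\alpha})^{-1})\le 4An^\alpha/(2^\alpha-1)$. ∎

**Regret Decomposition.** By Lemma 1,
$$R_I\le\frac4{2^\alpha-1}An^\alpha+\underbrace{\sum_{t\in I}\big(f_t(x_t)-f_t(y_t^{I_1})\big)}_{\text{meta regret on }I}.\tag{3}$$
Bounding the meta regret separately on every piece would lose a factor $\log n$ when $\Lambda$ grows slowly in $n$. We will instead compete with whole chains, in the spirit of the transition paths of [13].

## 3 Change Detection Meets Sleeping Experts

This section uses only Assumption 1.

**The Detection Modulus.** Put $\lambda(m):=\Lambda(m,1)$. Suppose that $\lambda(m)=0$ for some $m$. Taking $P$ uniform and $Q$ a point mass in (2) shows that any finitely many losses have a common minimizer. By compactness, one decision then minimizes every loss. We exclude this trivial case, so $\lambda>0$.

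**Lemma 2.**

(i) $\Lambda$ is nondecreasing in both arguments, $\Lambda(n,k)=k\lambda(n/k)$, and $\Lambda(n,ak)\le a\Lambda(n,k)$ for $a\ge1$.

(ii) $\Lambda(n,k)\le\min\{n,\sqrt{2nk}\}$.

(iii) If $\Delta_P(x)=0$, $y\in\mathcal D$ and $c\ge\lambda(m)$, then $\mathbb E_P\,e^{(f(x)-f(y))/c}\le e^{1/m}$.

*Proof.* Part (i) follows from (2) by rescaling $l$.

For (ii), let $y$ minimize $L_Q$ and put $r=f(x)-f(y)\in[-1,1]$. Since $\mathbb E_Pr\le0$, Pinsker's inequality gives $\Delta_Q(x)\le\mathbb E_Qr-\mathbb E_Pr\le\sqrt{2\,\mathrm{KL}(Q\|P)}$. Also $\Delta_Q(x)\le1$.

For (iii), put $r=f(x)-f(y)$, $Q\propto Pe^{r/c}$ and $K=\mathrm{KL}(Q\|P)$. Taking $l=\min\{m,1/K\}$ in (2) gives $\mathbb E_Qr\le\Delta_Q(x)\le c(1/m+K)$. Hence $\ln\mathbb E_Pe^{r/c}=\mathbb E_Qr/c-K\le1/m$. ∎

Part (iii) is a weak central condition in the sense of van Erven et al. [9], who relate such conditions to mixability by minimax arguments. We use the fact that a single decision satisfies it for all $m$ at once.

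**Betting on Experts.** Call a nondecreasing function $\rho:(0,\infty)\to(0,\infty)$ *admissible* if, for any finitely many $W_i>0$, $m_i>0$ and $y_i\in\mathcal D$, some $x\in\mathcal D$ satisfies
$$\sum_iW_i\exp\Big(\frac{f(x)-f(y_i)}{\rho(m_i)}-\frac1{m_i}\Big)\le\sum_iW_i\qquad\text{for all }f\in\mathcal L.\tag{4}$$

**Lemma 3.** The function $\lambda$ is admissible. So is $\rho(m)=\sqrt{m/2}$, for which $x$ can be a weighted average of the $y_i$ and neither compactness nor continuity is needed.

*Proof.* Take $\rho=\lambda$, and let $G_f(x)$ be the left side of (4) minus the right side. This function is convex and continuous in $x$. By Lemma 2(iii), $\mathbb E_PG_f(x)\le0$ when $x$ minimizes $L_P$. For finite $\mathcal L'\subseteq\mathcal L$, the minimax theorem therefore gives
$$\min_x\max_{f\in\mathcal L'}G_f(x)=\max_{P\text{ on }\mathcal L'}\min_x\mathbb E_PG_f(x)\le0.$$
The compact sets $\{G_f\le0\}$ have the finite intersection property, so they have a common point.

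For the second claim put $\eta_i=\sqrt{2/m_i}$. For $|r|\le1$,
$$e^{\eta_ir}\le\cosh\eta_i+r\sinh\eta_i\le e^{1/m_i}+r\sinh\eta_i.$$
Average the $y_i$ with weights proportional to $W_ie^{-1/m_i}\sinh\eta_i$. By Jensen's inequality, the terms linear in $r$ have a nonpositive sum. ∎

The next algorithm treats each expert as a bettor with its own learning rate, as Chernov and Vovk [4] do for mixable losses.

> **Algorithm 1: Sleeping Modulus Betting**
>
> **Input:** an admissible $\rho$, and finitely many experts with time scales $m_i$ and priors $\pi_i>0$, where $\sum_i\pi_i\le1$.
>
> Set $W_i=\pi_i$. In each round $t$:
> 1. Receive advice $y_{t,i}$ from the experts that are awake.
> 2. Play an $x_t$ that satisfies (4) for these experts.
> 3. For each of them, multiply $W_i$ by $\exp\big((f_t(x_t)-f_t(y_{t,i}))/\rho(m_i)-1/m_i\big)$.

**Theorem 4 (Regret of Sleeping Modulus Betting).** At any time, let $S_i$ be the set of rounds in which expert $i$ has been awake. Then
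$$\sum_{t\in S_i}\big(f_t(x_t)-f_t(y_{t,i})\big)\le\rho(m_i)\Big(\ln\frac1{\pi_i}+\frac{|S_i|}{m_i}\Big).$$

*Proof.* By (4) the total wealth never increases, so $W_i\le1$. Take logarithms. ∎

## 4 Tracking a Changing Environment by Modulus Betting

We now use the chains of Section 2 as experts. The prior favors long runs, as does the prior in [2].

> **Algorithm 2: MBCE**
>
> **Input:** a black box $\mathcal B$ and an admissible $\rho$.
>
> In each epoch $[N..2N-1]$, run a fresh copy of Algorithm 1. It has an expert $(s,m)$ for every $s$ in the epoch and every $m=2^j\in[1/(8N),4N]$, $j\in\mathbb Z$. This expert is awake from round $s$ to the end of the epoch, advises $y^s_t$, and has time scale $m$ and prior
> $$\pi_{s,m}=\frac{m\,\nu(s)^2}{16N^3}.$$

An epoch has one point with $\nu(s)=N$, and $N/(2l)$ points with $\nu(s)=l$ for each power of two $l<N$. Hence $\sum_s\nu(s)^2<2N^2$. Since $\sum m<8N$, the priors sum to less than one.

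Experts with the same $m$ that follow the same run receive identical updates from then on, so their wealths can be merged. MBCE thus stores $O(\log t)$ runs and $O(\log^2t)$ numbers.

**Lemma 5 (Meta regret of MBCE).** Let $k=\ln(eI_2/n)$. The meta regret on $I$ is at most $24k\rho(n/k)+E_\rho(n)$, where
$$E_\rho(n):=8\sum_{j=0}^{\lfloor\log_2n\rfloor}(j+1)\,\rho(n2^{-j}).$$

*Proof.* Call a point $s\in I$ of the chain from $I_1$ *short* if $\nu(s)<n^2/I_2$, and *long* otherwise. The short points come first.

Let $s$ be short and put $l=\nu(s)$. Its epoch satisfies $N/l\le I_2/l<(n/l)^2$. By Theorem 4 for the expert $(s,l)$, the meta regret on $J(s)\cap I$ is at most
$$\rho(l)\big(\ln16+6\ln(n/l)+1\big)\le8(j+1)\rho(n2^{-j}),\qquad j=\lfloor\log_2(n/l)\rfloor.$$
Different short points have different $j$, so together they contribute at most $E_\rho(n)$.

The remaining rounds, if any, start at a time at least $\max\{I_1,n^2/I_2\}>I_2/4$. They therefore meet at most three epochs, each with $I_2/8<N\le I_2$. In each such epoch, the first remaining round $s$ is a long point, because no interval of the chain crosses an epoch boundary.

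Let $m$ be the power of two in $(n/(2k),n/k]$. Since $1\le n,k\le I_2<8N$, we have $m\in[1/(8N),4N]$. Moreover $N/\nu(s)\le(I_2/n)^2$ and $N/m\le2kI_2/n$, so
$$\ln\frac1{\pi_{s,m}}+\frac nm\le\ln16+5(k-1)+\ln(2k)+2k\le8k.$$
By Theorem 4, each of these epochs contributes at most $8k\rho(n/k)$. ∎

**Theorem 6 (SA-Regret of MBCE).** Under Assumption 1, MBCE with $\rho=\lambda$ satisfies, on every interval $I$,
$$R_I\le\frac4{2^\alpha-1}An^\alpha+24\,\Lambda\Big(n,\ln\frac{eI_2}n\Big)+E_\lambda(n).$$
Here $E_\lambda(n)\le132\sqrt n$. Under Assumption 2 we also have $E_\lambda(n)\le C_\alpha(A+1)n^\alpha$, where $C_\alpha$ depends only on $\alpha$.

*Proof.* Combine (3) with Lemmas 2(i), 3 and 5. If $\lambda(m)\le cm^\gamma$ for $m\ge1$, with $\gamma>0$, then $E_\lambda(n)\le8cn^\gamma/(1-2^{-\gamma})^2$. Lemma 2(ii) allows $c=\sqrt2$ and $\gamma=1/2$. Under Assumption 2, inequality (5) of the next section gives $\lambda(m)\le C(V(\lceil m\rceil)+1)\le2C(A+1)m^\alpha$ for $m\ge1$. ∎

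**Discussion.** The last inequality gives $\Lambda(n,k)=O((A+1)n^\alpha k^{1-\alpha})$ for $k\le n$. For $k>n$ the same bound follows from $\Lambda\le n$. So MBCE preserves the exponent of the black box for every $\alpha\in(0,1)$, whereas (1) does so only for $\alpha\ge1/2$.

If $\mathcal L$ is unknown or $\mathcal D$ is not compact, one can take $\rho(m)=\sqrt{m/2}$. MBCE then uses only loss values and weighted averages, as CBCE does, and its meta regret is $O(\sqrt{n\ln(eI_2/n)})$.

## 5 A Matching Lower Bound for Every Problem

Let $\mathrm{SA}^*(n,T,R)$ be the infimum, over learners whose static regret at time $T$ is always at most $R$, of the worst-case regret on intervals of length $n$ in $[1..T]$. The learner may know $n$ and $T$. The constraint on static regret is essential, since otherwise it could simply restart every $n$ rounds.

Our argument follows the change-of-measure bounds for detection delay [18], which have been applied to specific regret problems in [2, 10, 12]. Moduli of continuity play a similar role in estimation and in its price of adaptation [3, 8].

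For an arbitrary problem there is an obstacle: $L_P$ may have many minimizers, and the learner need not use the one that is bad under $Q$. Lemma 11 in the Appendix removes it by moving $P$ slightly away from $Q$.

**Lemma 7.** For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$, depending only on $\epsilon$, with the following property. Under Assumption 1, for every integer $n\ge1$ and every $k>0$ there are distributions $P_0,P_1$ such that every learner satisfies
$$\mathcal E_1+C_\epsilon e^k\,\mathcal E_0\ge(1-\epsilon)\Lambda(n,k)-C_\epsilon.$$
Here $\mathcal E_i:=\mathbb E_i\sum_{t=1}^n\Delta_{P_i}(x_t)$, and $\mathbb E_i$ refers to i.i.d. losses from $P_i$.

*Proof.* It suffices to prove the claim for $\epsilon\le1/2$ with $e^{(1+6\epsilon)k}$ in place of $e^k$. One then substitutes $k/(1+6\epsilon)$ for $k$, applies Lemma 2(i), and divides $\epsilon$ by $7$.

Choose $P,Q,b$ and an integer $0\le l\le n$ such that $K=\mathrm{KL}(Q\|P)$ is finite and
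$$\Delta_P(b)=0,\qquad lK\le k,\qquad l\Delta_Q(b)\ge\Lambda(n,k)-2.$$
Apply Lemma 11 with $M=e^{1+\epsilon^3k}$. It gives $P_0,P_1$ such that, for all $x$,
$$\Delta_{P_1}(x)+\frac M\epsilon\Delta_{P_0}(x)\ge g:=\Delta_Q(b)-\frac{2K}{\epsilon^3k}.$$
Note that $lg\ge\Lambda(n,k)-2-2\epsilon^{-3}$. We may assume $g>0$, since otherwise the claim is trivial.

Let $\phi(z)=z\ln z-z+1=\int_1^z\ln u\,du$. Then
$$z\ln^2z=2\phi(z)+\int_1^z\ln^2u\,du\le(2+\max\{\ln z,0\})\,\phi(z).$$
Since $P_1\le2MP_0$, this gives $\mathbb E_{P_1}\ln^2(P_1/P_0)\le(4+\epsilon^3k)\,\mathrm{KL}(P_1\|P_0)$.

For $t\le l$, let $H_t$ be the log-likelihood ratio of $P_1$ to $P_0$ on the first $t-1$ losses. Under $P_1$ its mean is at most $(1+3\epsilon)k$, and its variance is at most
$$\tfrac52k(4+\epsilon^3k)\le\epsilon\,(2\epsilon k+4\epsilon^{-2})^2.$$
By Chebyshev's inequality, $H_t\le a:=(1+5\epsilon)k+4\epsilon^{-2}$ with probability at least $1-\epsilon$. Changing measure on this event,
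$$(1-\epsilon)g\le\mathbb E_1\Big[\mathbf 1\{H_t\le a\}\Big(\Delta_{P_1}(x_t)+\frac M\epsilon\Delta_{P_0}(x_t)\Big)\Big]\le\mathbb E_1\Delta_{P_1}(x_t)+\frac{Me^a}\epsilon\,\mathbb E_0\Delta_{P_0}(x_t).$$
Sum over $t\le l$ and use $Me^a/\epsilon\le C_\epsilon e^{(1+6\epsilon)k}$. The later rounds add nonnegative terms. ∎

Under Assumption 2, $\mathbb E_i\inf_{w\in\mathcal W}\sum_{t\le n}f_t(w)\le n\min_{\mathcal D}L_{P_i}$, so the expected regret is at least $\mathcal E_i$. Lemma 7 with $k=1$ and $\epsilon=1/2$ therefore gives a universal constant $C$ such that
$$\lambda(n)\le C\,(V(n)+1)\qquad\text{for all integers }n\ge1.\tag{5}$$

**Theorem 8 (Lower bound).** Under Assumptions 1 and 2, for all $n\le T$, $R\ge0$, $k>0$ and $\epsilon\in(0,1)$,
$$\mathrm{SA}^*(n,T,R)\ge\max\Big\{V(n),\ (1-\epsilon)\Lambda(n,k)-C_\epsilon\Big(1+\frac{2e^knR}T\Big)\Big\}.$$

*Proof.* The interval $[1..n]$ gives the first bound. For the second, take $P_0,P_1$ from Lemma 7. On i.i.d. losses from $P_0$, the nonnegative numbers $\mathbb E_0\Delta_{P_0}(x_t)$, $t\le T$, sum to at most $R$. There are at least $T/(2n)$ disjoint intervals of length $n$, so on one of them, $I$, they sum to at most $2nR/T$.

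Now draw the losses from $P_0$ before $I$ and from $P_1$ during $I$. Apply Lemma 7 conditionally on the losses before $I$, and average over those losses. The average of $\mathcal E_0$ is at most $2nR/T$, and the average of $\mathcal E_1$ is at most $\mathbb ER_I$. ∎

**Corollary 9 (Optimal SA-Regret).** Let Assumptions 1 and 2 hold.

(a) Suppose that the black box is rate-optimal, that is, $V(n)\ge an^\alpha$ for some $a>0$ and all $n$. For every sufficiently large constant $c$ and all $n\le T$,
$$\mathrm{SA}^*(n,T,cT^\alpha)=\Theta\big(V(n)+\Lambda(n,\ln(eT/n))\big).$$
The implied constants depend only on $a,A,\alpha,c$. MBCE attains this order for all $n$ and $T$ simultaneously.

(b) Suppose only that $V(T)=O(T^\alpha)$, and let $\alpha<\beta<1$. For large $T$ and all $n\le T^{(1-\beta)/2}$,
$$1+\mathrm{SA}^*(n,T,T^\beta)=\Theta\big(1+V(n)+\Lambda(n,\ln T)\big).$$
The implied constants depend only on $\beta$.

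*Proof.* (a) Theorem 6 gives the upper bound. Together with (5), it also shows that MBCE has static regret $O(T^\alpha)$. For the lower bound take $\epsilon=1/2$ and $k=(1-\alpha)\ln(eT/n)$ in Theorem 8. Then $e^knT^{\alpha-1}\le en^\alpha$, so
$$\mathrm{SA}^*\ge\tfrac{1-\alpha}2\Lambda(n,\ln(eT/n))-O(n^\alpha).$$
Combine this with $\mathrm{SA}^*\ge V(n)\ge an^\alpha$.

(b) For the lower bound take $\epsilon=1/2$ and $k=\frac{1-\beta}2\ln T$. For the upper bound, run Algorithm 1 with $\rho=\lambda$ and one expert for each interval $I\subseteq[1..T]$. This expert is awake on $I$, has prior $T^{-2}$ and time scale $|I|/\ln T$, and follows a learner with regret at most $V(|I|)+1$. Theorem 4 gives $R_I\le V(|I|)+1+3\Lambda(|I|,\ln T)$. By (5) the static regret is $O(T^\alpha\ln T)$, which is at most $T^\beta$ for large $T$. ∎

## 6 The Exact Constant

Theorem 8 has leading constant one, and we now show that this constant is attained. The learner follows a slowly moving baseline and bets tiny stakes on alternatives to it, an idea related to that of Kapralov and Panigrahy [17]. When the bets pay off, their winnings finance a short period of fast adaptation. This learner is tuned to $n$ and $T$.

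**Theorem 10.** Fix a problem with finite $\mathcal L$ that satisfies Assumptions 1 and 2, and fix $\beta\in(1/2,1)$. If $T\to\infty$ with $n\ge\ln T$ and $\ln n=o(\ln T)$, then
$$\mathrm{SA}^*(n,T,T^\beta)=(1+o(1))\,\Lambda\big(n,(1-\beta)\ln T\big).$$

*Proof.* Put $d=|\mathcal L|$ and $k=(1-\beta)\ln T\le n$. Since $\Lambda(n,k)\ge k\lambda(1)$, terms of order $o(k)$ are negligible. The lower bound follows from Theorem 8 with $k-\ln n$ in place of $k$, by Lemma 2(i) and then letting $\epsilon\to0$. We construct a learner for the upper bound, assuming that $T$ is large.

*The baseline.* For each integer $j\ge1$ there is a set $Y_j\subseteq\mathcal D$ of at most $(j+1)^d$ points that approximates every loss vector $(f(x))_{f\in\mathcal L}$ within $1/j$ in each coordinate. Let $b_t$ be the exponentially weighted average over $Y_T$ with learning rate $T^{-1/2}$. Its static regret is $O(d\sqrt T\ln T)\le T^\beta/2$.

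Over $n$ rounds its weights change by a factor of at most $e^{n/\sqrt T}$. So for $|t-s|\le n$, each of $b_t,b_s$ is a convex combination that puts weight at least $1-n/\sqrt T$ on the other. Hence
$$|f(b_t)-f(b_s)|\le n/\sqrt T\le n^{-5}\qquad(f\in\mathcal L,\ |t-s|\le n).\tag{6}$$
The learner alternates between quiet phases and alarm phases, starting with a quiet one.

*Quiet phases.* Put $\delta=T^{\beta-1}/2$, $B=n^4$ and $B'=Bn/(n+1)$. A quiet phase starts with no accounts. At the start of each of its rounds $s$, open an account for every count vector $c\in\{0,\dots,n\}^{\mathcal L}$. The account has initial wealth $\delta/(n+1)^d$, and it holds the decision $y$ given by Lemma 12 for $b=b_s$, this $B$, and $Q\propto c+1$. It bets for $n$ rounds and is then frozen. Summing over the betting accounts, play and update
$$x_t=b_t+B'\sum_iW_i(y_i-b_t),\qquad W_i\leftarrow W_i\big(1+B'(f_t(b_t)-f_t(y_i))\big).$$
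The phase ends, and all accounts are closed, after the first round that leaves the total wealth at $n^{-5}$ or more.

By (6), the update factor of an account opened at time $s$ is at least
$$\frac n{n+1}\big(1+B(f_t(b_s)-f_t(y_i))\big)>0.\tag{7}$$
When a decision is made, the total wealth is at most $n^{-5}+\delta\le2n^{-5}$. So $x_t$ is a convex combination with weight at least $1-2/n$ on $b_t$, and no wealth ever exceeds $1$.

By convexity, $f_t(b_t)-f_t(x_t)$ is at least the change in total wealth caused by the update. The regret against the baseline in a quiet phase is therefore at most $\delta$ times its length, minus its final wealth.

*Alarm phases.* An alarm phase lasts $n$ rounds and runs Algorithm 1 with $\rho=\lambda$. One expert follows $b_t$, with prior $1-n^{-12}$ and time scale $n^{13}$. By Theorem 4 and Lemma 2(ii), the regret against it never exceeds $\sqrt{2n^{13}}\cdot3n^{-12}\le n^{-5}$. The final wealth of the preceding quiet phase covers this amount. The static regret of the learner is thus at most $T^\beta/2+\delta T=T^\beta$.

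Put $k'=\ln(n^{13}(n+1)^d)=o(k)$. For each round of the phase and each $y\in Y_n$, a further expert wakes in that round and advises $y$ from then on. It has prior $e^{-k'}$ and time scale $n/k'$. By Theorem 4 and Lemma 13, the regret on any subinterval of an alarm phase is at most
$$2\Lambda(n,k')+1=o(\Lambda(n,k)).$$

*Regret on an interval.* An interval of length $n$ meets at most one quiet phase and at most two alarm phases. It remains to bound the regret on its quiet part $[s..s+l-1]$. Let $c$ count the losses in this part, and let $\widehat Q=c/l$. By (6) and the form of $x_t$, the regret there is at most $l\Delta_{\widehat Q}(b_s)+3$.

Consider the account opened at time $s$ for $c$. Its distribution satisfies $Q\ge\widehat Q\,l/(l+d)$. Let $P$ be the distribution supplied for it by Lemma 12. Since its wealth stays at most $1$, that lemma and (7) give
$$l\,\mathrm{KL}(\widehat Q\|P)+l\ln\big(1+n^4\Delta_P(b_s)\big)\le k_1:=\ln\frac{(n+1)^d}\delta+d+1=(1+o(1))k.$$
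If $l\le k_1/\ln n$, the regret on the quiet part is $o(k)$. Otherwise $\Delta_P(b_s)\le n^{-3}$. In that case apply Lemma 11 to $P$ and $\widehat Q$, with $M=n$, $\epsilon=1/\ln n$, $b=b_s$, and $x$ a minimizer of $L_{P_0}$. By (2) and Lemma 2(i),
$$l\Delta_{\widehat Q}(b_s)\le\Lambda\big(n,(1+3\epsilon)k_1\big)+\frac{2\ln n}n+\frac{2k_1}{\ln n-1}=(1+o(1))\Lambda(n,k).\qquad∎$$

## 7 Examples

### 7.1 Learning with Expert Advice

Let $P$ be uniform on the loss vectors $(1,0,1,\dots,1)$ and $(0,1,1,\dots,1)$, and let $Q$ give the first one probability $(1+u)/2$. Expert 1 is optimal under $P$ and has excess loss $u$ under $Q$, while $\mathrm{KL}(Q\|P)=u^2/2+O(u^4)$. With Lemma 2(ii), this gives $\Lambda(n,k)\sim\sqrt{2nk}$ as $k/n\to0$. LEA thus has asymptotically the largest possible modulus.

### 7.2 Uniformly Convex Losses

Let $q>2$ and $\alpha=(q-2)/(2q-2)$, which ranges over $(0,1/2)$. In addition to Assumption 1, suppose that $\mathcal D$ lies in a Euclidean space, the gradients have norm at most $G$, and
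$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\mu\|y-x\|^q.$$
We will twice use the inequality $au^2-\mu u^q\le a(a/\mu)^{2/(q-2)}$ for $a,u\ge0$.

The static rate is known (see [19]). Indeed, with $u_t=\|x_t-w\|$, projected gradient descent with steps $t^{\alpha-1}$ has regret at most
$$\sum_{t\le n}\big(t^{-\alpha}u_t^2-\mu u_t^q+G^2t^{\alpha-1}\big)=O(n^\alpha).$$

For $\eta\le1$, $u=\|x-y\|$ and $z=\langle\nabla f(x),x-y\rangle$, we have
$$e^{\eta(f(x)-f(y))}\le1+\eta z-\eta\mu u^q+\eta^2G^2u^2\le1+\eta z+c\,\eta^{1/\alpha},$$
where $c=G^2(G^2/\mu)^{2/(q-2)}$. Hence $\rho(m)=\max\{1,(cm)^\alpha\}$ is admissible: as in [11], averaging with weights proportional to $W_ie^{-1/m_i}/\rho(m_i)$ cancels the linear terms. By (3), Lemma 5 and $R_I\le n$, this closed-form version of MBCE achieves
$$R_I=O\big(\min\{n,\ n^\alpha\ln^{1-\alpha}(eI_2/n)\}\big).\tag{8}$$
For $q=3$ this is $O(n^{1/4}\ln^{3/4}(eI_2/n))$, whereas (1) gives $O(\sqrt{n\ln I_2})$.

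Both exponents are optimal. Take $f_\pm(x)=(1+|x|^q/q\mp x)/3$ on $\mathcal W=\mathcal D=[-1,1]$, with $P$ uniform and $Q(f_+)=(1+u)/2$. Then $\Delta_P(0)=0$, $\mathrm{KL}(Q\|P)\le u^2$ and $\Delta_Q(0)\ge u^{q/(q-1)}/6$. So $\Lambda(n,k)\ge\min\{n,n^\alpha k^{1-\alpha}\}/6$. Also $V(n)>0$ for every $n$, since the two losses have no common minimizer, and so (5) gives $V(n)=\Omega(n^\alpha)$. Corollary 9(a) now matches (8).

### 7.3 Supervised Learning

Let $(\mathcal D_0,\mathcal L_0)$ satisfy Assumption 1. Decisions are now maps from inputs $z$ to $\mathcal D_0$, and losses have the form $x\mapsto f(x(z))$ with $f\in\mathcal L_0$. A hypothesis class $\mathcal W$ usually violates Assumption 2. Suppose instead that, for any $a_0,a_1\in\mathcal D_0$, there are an input $z$ and hypotheses $w_0,w_1\in\mathcal W$ with $w_i(z)=a_i$.

Then Theorems 6 and 8 and Corollary 9 hold with the modulus of $(\mathcal D_0,\mathcal L_0)$. For the upper bounds, solve (4) separately at each input. For (5) and the lower bounds, Assumption 2 was used only for the two distributions of Lemma 7, and these can be placed at an input where $\mathcal W$ contains both optimal predictions. The added term therefore depends on the loss alone, however large the hypothesis class is.

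For the square loss on $[0,1]$, $\Delta_Q(x)$ in (2) is the squared difference of two means, so Pinsker's inequality gives $\Lambda(n,k)\le k/2$. This recovers the logarithmic term of [14].

## 8 Future Work

Theorem 10 leaves open the exact constant for infinite loss families and for intervals of polynomial length. We have no characterization for comparator sets outside Assumption 2 and Section 7.3. It would also be useful to know which problems allow (4) to be solved efficiently with $\rho=O(\lambda)$.

## 9 Appendix

### 9.1 Separating Two Distributions

**Lemma 11.** Let $K=\mathrm{KL}(Q\|P)<\infty$, $M>e$ and $0<\epsilon\le1/2$. There are distributions $P_0,P_1$ with $P_1\le2MP_0$ and $\mathrm{KL}(P_1\|P_0)\le(1+3\epsilon)K$ such that, for all $x,b\in\mathcal D$,
$$\Delta_Q(b)\le\Delta_{P_1}(x)+\frac M\epsilon\big(\Delta_{P_0}(x)+2\Delta_P(b)\big)+\frac{2K}{\ln M-1}.$$

*Proof.* With $\phi(z)=z\ln z-z+1\ge0$, we have $K=\mathbb E_P\phi(Q/P)$. Form $P_1$ from $Q$ by moving the mass in excess of $MP$ to points where $Q<P$, without raising any of them above $P$. There is enough room because $\sum(P-Q)_+=\sum(Q-P)_+$. Every likelihood ratio that changes moves toward $1$, so $\mathrm{KL}(P_1\|P)\le K$.

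Since $\phi(z)\ge z(\ln M-1)$ for $z>M$, the mass moved is at most $K/(\ln M-1)$. Therefore
$$\Delta_Q(b)\le\Delta_{P_1}(b)+\frac{2K}{\ln M-1}.\tag{9}$$

Put $\theta=\epsilon/M$ and $Z=P_1/P\le M$, and define
$$P_0:=(1+\theta)P-\theta P_1=(1-\theta(Z-1))P\ge P/2.$$
Then $P_1\le2MP_0$. We have $-\ln(1-v)\le v+v^2$ for $v\le1/2$. Also $(Z-1)^2\le2M\phi(Z)$, because $\phi''\ge1/M$ on $(0,M]$. Hence
$$\begin{aligned}\mathrm{KL}(P_1\|P_0)-\mathrm{KL}(P_1\|P)&\le\theta\,\mathbb E_P[Z(Z-1)]+\theta^2\,\mathbb E_P[Z(Z-1)^2]\\&\le\theta(1+\epsilon)\,\mathbb E_P(Z-1)^2\le3\epsilon K.\end{aligned}$$
Finally,
$$\theta\big(\Delta_{P_1}(b)-\Delta_{P_1}(x)\big)=(1+\theta)\big(L_P(b)-L_P(x)\big)+L_{P_0}(x)-L_{P_0}(b)\le2\Delta_P(b)+\Delta_{P_0}(x).$$
Combine this with (9). ∎

### 9.2 Technical Results

The next lemma adapts the optimality condition for log-optimal portfolios [5, Chapter 16]. A related duality appears in [15].

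**Lemma 12.** Let $\mathcal L$ be finite, $b\in\mathcal D$, $B>0$, and let $Q$ have full support. There are $y\in\mathcal D$ and a distribution $P$ of full support such that
$$1+B(f(b)-f(y))\ge\big(1+B\Delta_P(b)\big)\frac{Q(f)}{P(f)}\qquad\text{for all }f\in\mathcal L.$$

*Proof.* Put $G_y(f)=1+B(f(b)-f(y))$. Let $y$ maximize $\mathbb E_Q\ln G_y$, where the logarithm of a nonpositive number is $-\infty$. The maximum exists by compactness. It is nonnegative because $G_b=1$, so $G_y>0$.

For any $y'\in\mathcal D$, convexity gives $G_{(1-s)y+sy'}\ge(1-s)G_y+sG_{y'}$. Letting $s\downarrow0$, the optimality of $y$ yields $\mathbb E_Q[G_{y'}/G_y]\le1$.

Put $Z=\mathbb E_Q[1/G_y]$ and $P=Q/(ZG_y)$. Then $\mathbb E_PG_{y'}\le1/Z$. Choosing $y'$ to minimize $L_P$ gives $1+B\Delta_P(b)\le1/Z$. The claim follows from $G_y=Q/(ZP)$. ∎

**Lemma 13.** If $0<9k'\le k\le n$, then $\Lambda(n,k')\le7\sqrt{k'/k}\,\max\{k,\Lambda(n,k)\}$.

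*Proof.* Put $m=n/k\ge1$, $c=\max\{1,\lambda(m)\}$ and $a=\sqrt{k/k'}\ge3$. Let $(l,P,Q,x)$ be feasible in (2) for $\Lambda(n,k')$. Let $y$ minimize $L_Q$, and put $z=(f(x)-f(y))/c$. Then $|z|\le1$ and $\mathbb E_Pz\le0$.

On $[-1,1]$ we have $1+z+z^2/3\le e^z\le1+z+z^2$. Lemma 2(iii) and $e^{1/m}\le1+2/m$ give $\mathbb E_Pz^2\le6/m-3\,\mathbb E_Pz$. Therefore
$$\mathbb E_Pe^{z/a}\le1+\frac{\mathbb E_Pz}a+\frac{\mathbb E_Pz^2}{a^2}\le1+\frac6{a^2m}=1+\frac{6k'}n.$$
The Donsker–Varadhan inequality $\mathbb E_Qh\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^h$, with $h=z/a$, now gives
$$l\Delta_Q(x)\le ac\,\big(l\,\mathrm{KL}(Q\|P)+6k'\big)\le7ack'=7\sqrt{k'/k}\;kc.\qquad∎$$
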